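# Tight Bounds for Testing Juntas Non-adaptively

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many non-adaptive queries are needed to test whether a function depends on at most $k$ of its variables. Blais (RANDOM 2008) gave a tester with $O(k^{3/2}\log^3k/\epsilon)$ queries, and Chen, Servedio, Tan, Waingarten, and Xie (CCC 2017) matched this up to polylogarithmic factors. Our main result is a tester that rejects a $k$-junta with probability at most $\delta$ and makes
$$O\Big(k^{3/2}\sqrt{\min\{k,\ln(1/\delta)\}}\,\big/\,\epsilon\Big)$$
queries, for any $\delta\in[0,1/3]$.

We also prove a matching lower bound for every such $\delta$ and all $2^{-0.9k}\le\epsilon\le1/5$. In this range, the non-adaptive query complexity is therefore $\Theta(k^{3/2}/\epsilon)$ with two-sided error and $\Theta(k^2/\epsilon)$ with one-sided error.

## 1 Introduction

A *$k$-junta* is a function $f:\{0,1\}^n\to\{0,1\}$ whose value is determined by at most $k$ coordinates. A function is *$\epsilon$-far* if turning it into a $k$-junta requires changing at least an $\epsilon$ fraction of its values. We call a randomized query algorithm an *$(\epsilon,\delta)$-tester* if

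1. it rejects each $k$-junta with probability at most $\delta$, and
2. it rejects each $\epsilon$-far function with probability at least $2/3$.

The usual notion of testing is the case $\delta=1/3$, and *one-sided error* is the case $\delta=0$. A tester is *non-adaptive* if it chooses all its queries before seeing any answer. This article determines the query complexity of non-adaptive testers up to a constant factor.

**Background.** Fischer, Kindler, Ron, Safra, and Samorodnitsky [9] gave non-adaptive testers with $\tilde O(k^2)/\epsilon$ queries and two-sided error, and with $\tilde O(k^4)/\epsilon$ queries and one-sided error. They conjectured that non-adaptive testers need a quadratic number of queries. Blais [2] refuted this with a two-sided tester making $O(k^{3/2}\log^3k/\epsilon)$ queries, which to our knowledge has remained the best upper bound. For one-sided error, the method of Blais, Canonne, Eden, Levi, and Ron [4] gives $O(k^2\log k/\epsilon)$ queries.

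After earlier lower bounds in [9, 7, 2, 14], Chen, Servedio, Tan, Waingarten, and Xie [6] proved that $\tilde\Omega(k^{3/2}/\epsilon)$ non-adaptive queries are necessary. Their argument loses a factor of $\log^3k\cdot\log^3(k/\epsilon)$. We know of no stronger bound for small $\delta$ or for one-sided error.

Adaptive testers need only $O(k\log k+k/\epsilon)$ queries, even with one-sided error [3], and this is optimal for constant $\epsilon$ [13]. Bao, Gao, and Yao [1] recently determined the quantum query complexity up to a constant factor.

**Our results and techniques.** Write $\Lambda=\min\{k,\ln(1/\delta)\}$, with $\Lambda=k$ when $\delta=0$. All implied constants are absolute, and $\log$ is to base 2. The main result is the following upper bound.

**Theorem 1.1.** *For all $k\ge1$, $0<\epsilon\le1$ and $0\le\delta\le1/3$, there is a non-adaptive $(\epsilon,\delta)$-tester for $k$-juntas with $O(k^{3/2}\sqrt\Lambda/\epsilon)$ queries. If $\ln(1/\delta)\le k/\log^6(2k)$, it also accepts each $\epsilon$-far function with probability at most $\delta$.*

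At $\delta=1/3$, this removes all the logarithmic factors from the bound of [2]. For small $\delta$ the gain is polynomial. For example, error $e^{-\sqrt k}$ on both sides costs $O(k^{7/4}/\epsilon)$ queries, whereas repeating the tester of [2] costs $\tilde O(k^2)/\epsilon$. A square-root dependence on $\ln(1/\delta)$ was previously found in distribution testing [8].

The framework is due to Blais [2]. It reduces the problem to recognizing, at each scale $\ell$, the functions that have $k+\ell$ coordinates of variation roughly $\epsilon/\ell$. Our main new component is a test for one scale that saves queries in two ways. First, it locates the relevant coordinates only approximately, and measures the resulting bias on a fresh sample. Second, it examines most sets of coordinates briefly and only a few at length. These are versions of two ideas from simulation: control variates and multilevel Monte Carlo [11]. A truncation makes them work for every function, with no assumption on how its variation is distributed.

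The second result shows that the bound cannot be improved.

**Theorem 1.2.** *Let $k$ be sufficiently large, $n\ge2k$, $2^{-0.9k}\le\epsilon\le1/5$ and $0\le\delta\le1/3$. Every non-adaptive $(\epsilon,\delta)$-tester for $k$-juntas makes $\Omega(k^{3/2}\sqrt\Lambda/\epsilon)$ queries.*

In particular, the quadratic bound conjectured by Fischer et al. is correct for one-sided testers.

The hard functions follow the random addressing construction of Chen et al. [6], with a parity at each address as in [1]. The new step is a telescoping argument that selects the number of address coordinates. It replaces the union bound over pairs of queries in [6] and loses only a constant factor.

**Organization.** Section 2 collects the definitions and probabilistic tools. Theorem 1.1 is proved in Section 3 and Theorem 1.2 in Section 4. Section 5 lists the questions that remain.

## 2 Preliminaries

**Notation.** In Sections 2 and 3, $f$ may be any function $X_1\times\dots\times X_n\to Y$ with $X_i$ and $Y$ finite, and inputs are uniformly distributed. The complement of $S\subseteq[n]$ is $\bar S$. The input $x_{\bar S}y_S$ agrees with $y$ on $S$ and with $x$ elsewhere. We write $\mathrm{kl}(\beta,\alpha)=\beta\ln\frac\beta\alpha+(1-\beta)\ln\frac{1-\beta}{1-\alpha}$.

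**Variation.** We measure dependence on a set of coordinates as in [9, 2].

**Definition 2.1.** *The variation of $S\subseteq[n]$ is $\mathrm{Vr}_f(S)=\Pr_{x,y}[f(x)\ne f(x_{\bar S}y_S)]$. The function $f$ is $(\ell,\eta)$-rich if at least $k+\ell$ coordinates $i$ satisfy $\mathrm{Vr}_f(\{i\})\ge\eta$.*

**Fact 2.2 (Fischer et al. [9]).** *The set function $\mathrm{Vr}_f$ is monotone, subadditive and submodular.*

This is proved in [9] for Boolean-valued functions on product spaces. It extends to any $Y$ because $\mathrm{Vr}_f=\frac12\sum_{c\in Y}\mathrm{Vr}_{\mathbf 1[f=c]}$.

If $f$ is $\epsilon$-far and $|J|\le k$, then $\mathrm{Vr}_f(\bar J)\ge\epsilon$, since $x\mapsto f(x_Jy_{\bar J})$ is a $k$-junta for each $y$.

**The Independence Test.** All our queries come from the independence test of [9]. One *trial* on $S$ draws fresh $x,y$ and queries $f(x)$ and $f(x_{\bar S}y_S)$. The trial is *positive* if the two values differ, which happens with probability $\mathrm{Vr}_f(S)$.

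**Partitions and blocks.** A *random partition* $I_1,\dots,I_s$ sends each coordinate to an independent, uniformly chosen part. We identify parts with their indices. A *random block* $T\subseteq[s]$ contains each part independently with probability $p=1/(4k)$. A trial on $T$ is a trial on $\bigcup_{j\in T}I_j$, and $v(T)$ denotes the variation of this union.

A random block meets a given set of $x$ parts with probability $\pi(x)=1-(1-p)^x$. We have $(1-p)^k\ge3/4$ and $(1-p)^{2k}\ge1/2$. Since $\pi'(x)\ge p(1-p)^x$,
$$\pi(y)-\pi(x)\ge p(y-x)/2\qquad\text{for real }0\le x\le y\le2k.\tag{1}$$

Our partitions will be too coarse to separate the relevant coordinates. It will be enough that the number of occupied parts is predictable.

**Lemma 2.3.** *There is a constant $C\ge8$ with the following property. Let $1\le\lambda\le\ell\le k$ and $s\ge C\max\{k,\lambda k^2/\ell^2\}$ be integers, and put $\theta=s(1-(1-1/s)^k)+\ell/8$. For a random partition into $s$ parts, each of the following holds with probability at least $1-e^{-5\lambda}$:*

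- *(i) a given set of at most $k$ coordinates meets at most $\theta$ parts;*
- *(ii) a given set of $k+\ell$ coordinates meets at least $\theta+\ell/2$ parts.*

*Moreover, $\theta\ge k-k^2/(2s)+\ell/8$.*

*Proof.* Place $N\le2k$ coordinates one at a time, and let $K_j$ be the number of parts occupied after $j$ steps. The mean of $K_N$ is $\kappa(N)=\sum_{j=0}^{N-1}(1-1/s)^j$, so $\theta=\kappa(k)+\ell/8$. From $(1-1/s)^j\ge1-j/s$ we get $\kappa(k)\ge k-k^2/(2s)$ and $\kappa(k+\ell)\ge\kappa(k)+3\ell/4$. It remains to bound $\Pr[|K_N-\kappa(N)|\ge\ell/8]$.

The Doob martingale of $K_N$ has increments $(1-1/s)^{N-j}(K_j-\mathbf E[K_j\mid K_{j-1}])$. Each has absolute value at most 1 and conditional variance at most $2k/s$. The conditional variances thus sum to at most $V=4k^2/s$. For such a martingale, Freedman's inequality [10] gives
$$\Pr[|K_N-\kappa(N)|\ge t]\le2e^t(1+t/V)^{-(V+t)}\le2(1+t/V)^{-t/2},$$
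where the second step uses $\ln(1+x)\ge2x/(2+x)$. For $t=\ell/8$,
$$1+t/V\ge1+(C/32)(\lambda/\ell)\ge(1+C/32)^{\lambda/\ell}.$$
So the probability is at most $2(1+C/32)^{-\lambda/16}$, which is at most $e^{-5\lambda}$ for a large enough $C$. $\square$

From now on $C$ denotes this constant. We also use the following form of Chernoff's bound, which follows from $\mathrm{kl}(x,d)\ge(\sqrt x-\sqrt d)^2$.

**Fact 2.4 (Okamoto [12]).** *If $\hat d$ is the frequency of an event of probability $d$ in $r$ independent experiments, then $\Pr[|\sqrt{\hat d}-\sqrt d|\ge t]\le2e^{-rt^2}$ for all $t>0$.*

## 3 The Algorithm for Testing Juntas

We give two tests that distinguish $k$-juntas from $(\ell,\eta)$-rich functions, where $\ell\in[k]$ and $0<\eta\le1$. The CoverTest of Section 3.1 is used for small $\ell$, and the CountingTest of Section 3.2 for the other values. Section 3.3 assembles them into the tester.

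### 3.1 The Cover Test

The CoverTest (Fig. 1) looks for $k$ parts that account for all the positive trials. The idea of checking every set of $k$ parts against one pool of random blocks appears in [4]. Here the partition and the union bound are adapted to $\ell$.

> **CoverTest**$(f,k,\ell,\eta)$
>
> *Parameters:* $s=\lceil Ck^2/\ell\rceil$, $g=\ln(es/\ell)$, $r=\lceil160kg/\eta\rceil$.
>
> 1. Draw a random partition into $s$ parts.
> 2. Draw $r$ random blocks and run one trial on each.
> 3. **Accept** if some $J\subseteq[s]$ with $|J|\le k$ meets every block whose trial was positive. Otherwise **reject**.

**Fig. 1.** The cover test.

**Proposition 3.1 (Completeness).** *The CoverTest never rejects a $k$-junta.*

*Proof.* Take $J$ to be the set of parts that contain a relevant coordinate. $\square$

**Proposition 3.2 (Soundness).** *The CoverTest accepts an $(\ell,\eta)$-rich function with probability at most $e^{-3\ell}$.*

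*Proof.* Fix $k+\ell$ coordinates of variation at least $\eta$, and let $H$ be the set of parts they meet. Lemma 2.3 applies with $\lambda=\ell$ and gives $\theta\ge k$. So $k+\ell/2\le|H|\le2k$, except with probability $e^{-5\ell}$. Fix a partition for which this holds.

Let $|J|\le k$ and $h=|H\setminus J|$. Then $h\ge\ell/2$ and $|J\setminus H|\le k-(|H|-h)\le h$. Thus $J$ differs from $H$ in at most $2h\le s$ elements, and at most $(es/2h)^{2h}\le e^{2hg}$ sets $J$ have a given value of $h$.

A block rules out $J$ if it avoids $J$, meets $H\setminus J$, and has a positive trial. By (1) and monotonicity, this has probability at least $\frac34\cdot\frac h{8k}\cdot\eta$. Hence $J$ survives all $r$ blocks with probability at most $e^{-15hg}$. The test therefore accepts with probability at most
$$e^{-5\ell}+\sum_{h\ge\ell/2}e^{-13hg}\le e^{-5\ell}+2e^{-6\ell}\le e^{-3\ell}.\qquad\square$$

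The CoverTest makes $2r=O(k\log(2k/\ell)/\eta)$ queries.

### 3.2 The Counting Test

Like the sampling test of [9, 2], the CountingTest counts the relevant parts through the probability that a random block meets one. It takes an additional integer $\lambda$ with $1\le\lambda\le\ell$, which controls its error.

Fix a partition, a set $D\subseteq[s]$ and an integer $M$. The set $D$ will be a rough guess at the relevant parts. Imagine drawing a random block $T$ and running trials on it forever. Let $\tau$ be the index of the first positive trial, with $\tau=\infty$ if there is none. Define the events
$$E_0=\{T\cap D\ne\emptyset,\ \tau>M\},\qquad E_1=\{T\cap D=\emptyset,\ \tau\le M\},$$
$$E_j=\{(j-1)M<\tau\le jM\}\quad(j\ge2).$$
Put $d_j=\Pr[E_j]$ and $P_j=\pi(|D|)-d_0+\sum_{i=1}^jd_i$ for $j\ge0$. Whatever $D$ is,
$$P_j=\Pr[\tau\le jM]\qquad\text{for all }j\ge1.\tag{2}$$

The term $\pi(|D|)$ is known exactly, and a small $d_j$ can be estimated cheaply to a given additive error. Since the $d_j$ need not be small, we cap them. With the caps $b_j$ of Fig. 2, the test estimates
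$$\Phi=\pi(|D|)-d_0+\sum_{j\ge1}\min\{d_j,b_j\}.$$

> **CountingTest**$(f,k,\ell,\eta,\lambda)$
>
> *Parameters:* $u=\min\{k,\lfloor\ell^2/\lambda\rfloor\}$, $s=\lceil Ck^2/u\rceil$, $g=\ln(es/u)$, $r=\lceil160kg\rceil$, $m=\lceil\ln(3r/u)/\eta\rceil$, $M=\lceil4m\ln(16k/u)\rceil$, $\gamma=\ell/(16k)$, and $\theta$ as in Lemma 2.3. For $j\ge0$, $b_j=32\cdot16^{-j}u/k$ and $t_j=2^j\gamma/(12\sqrt{b_0})$.
>
> 1. Draw a random partition into $s$ parts.
> 2. If $u=k$, set $D=\emptyset$. Otherwise:
>    - Draw $r$ random blocks and run $m$ trials on each. Call a block *silent* if none of its trials is positive.
>    - If fewer than $5r/8$ blocks are silent, **reject**.
>    - Let $D$ be the set of parts that lie in no silent block.
> 3. For each $j\ge0$ with $t_j<1$, draw $\lceil(5\lambda+j)/t_j^2\rceil$ new blocks and run $(j+1)M$ trials on each. Let $\hat d_j$ be the fraction of them for which $E_j$ occurs. For all other $j$, set $\hat d_j=0$.
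> 4. Let $\hat\Phi=\pi(|D|)-\hat d_0+\sum_{j\ge1}\min\{\hat d_j,b_j\}$. **Reject** if $\hat d_0\le b_0/4$ and $\hat\Phi\ge\pi(\theta)+\gamma/2$. Otherwise **accept**.

**Fig. 2.** The counting test.

The test is non-adaptive, because $D$ is used only to interpret the answers in Step 3. The parameters satisfy $\lambda\le\ell\le u\le k$ and $u\lambda\le\ell^2$, so Lemma 2.3 applies. Since $m\ge1/\eta$, they also satisfy
$$e^{-M\eta}\le e^{-M/(4m)}\le u/(16k).\tag{3}$$

We first show that the estimate is accurate whenever the test relies on it.

**Lemma 3.3.** *Fix any $f$, any partition and any $D$. With probability at least $1-4e^{-5\lambda}$ over Step 3, both of the following hold:*

- *(i) if $d_0\le b_0/16$, then $\hat d_0\le b_0/4$;*
- *(ii) if $\hat d_0\le b_0/4$, then $|\hat\Phi-\Phi|\le\gamma/3$.*

*Proof.* The inequality $|\hat d_j^{1/2}-d_j^{1/2}|\le t_j$ is trivial when $t_j\ge1$. Otherwise it fails with probability at most $2e^{-5\lambda-j}$, by Fact 2.4. So it holds for all $j$, except with probability $4e^{-5\lambda}$. Assume that it does.

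Since $\ell\le u$, we have $t_0\le\sqrt{b_0}/4$, which gives (i). It also shows that $\hat d_0\le b_0/4$ implies $d_0\le b_0$, so in case (ii) we may cap $d_0$ and $\hat d_0$ at $b_0$ without changing them. For all $x,y,b\ge0$,
$$|\min\{x,b\}-\min\{y,b\}|\le2\sqrt b\,|\sqrt x-\sqrt y|.$$
Therefore $|\hat\Phi-\Phi|\le\sum_{j\ge0}2\sqrt{b_j}\,t_j=\frac\gamma6\sum_{j\ge0}2^{-j}=\gamma/3$. $\square$

For a fixed partition, let $\phi=\mathbf E_T[(1-v(T))^m]$ be the probability that a block in Step 2 is silent. By Hoeffding's bound, the fraction of silent blocks deviates from $\phi$ by $1/8$ or more in a given direction with probability at most $e^{-r/32}\le e^{-5\lambda}$.

**Proposition 3.4 (Completeness).** *The CountingTest rejects a $k$-junta with probability at most $e^{-3\lambda}$.*

*Proof.* Except with probability $e^{-5\lambda}$, the relevant coordinates meet at most $\theta$ parts. In that case (2) gives $\Phi\le\Pr[\tau<\infty]\le\pi(\theta)$ for every $D$. By Lemma 3.3 (ii), Step 4 then rejects with probability at most $4e^{-5\lambda}$.

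Since $\phi\ge(1-p)^k\ge3/4$, Step 2 rejects with probability at most $e^{-5\lambda}$. The total is $6e^{-5\lambda}\le e^{-3\lambda}$. $\square$

Soundness requires $D$ to be a reasonable guess. Allowing it $O(u)$ mistakes is what keeps Step 2 cheap.

**Lemma 3.5.** *Let $u<k$, and fix a partition with $\phi\ge1/2$. Let $H$ be a set of at most $2k$ parts, each of variation at least $\eta$. With probability at least $1-2e^{-5\lambda}$, the set $D$ of parts in no silent block satisfies*
$$d_0\le\frac u{2k}\qquad\text{and}\qquad\pi(|D|)\ge\pi(|H|)-\frac{3u}{2k}.$$

*Proof.* Call a part *light* if its variation is at most $1/(4m)$, and fix a set $W$ of $u$ light parts. A block $T$ contains exactly one part of $W$ with probability $up(1-p)^{u-1}\ge3u/(16k)$. This event is independent of $T\setminus W$. The map $x\mapsto(1-x)^m$ is decreasing and $m$-Lipschitz on $[0,1]$. So by Fact 2.2, given this event, $T$ is silent with probability at least
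$$\mathbf E[(1-v(T\setminus W))^m]-1/4\ge\phi-1/4\ge1/4.$$
It follows that $\Pr[W\subseteq D]\le e^{-3ru/(64k)}\le e^{-7ug}$. There are at most $\binom su\le e^{ug}$ choices of $W$. Hence, except with probability $e^{-5\lambda}$, the set $D$ has fewer than $u$ light parts. Any block that meets $D$ either contains one of these or has variation above $1/(4m)$. By (3),
$$d_0\le up+e^{-M/(4m)}\le u/(2k).$$

For the second inequality, let $T_1,\dots,T_r$ be the blocks of Step 2. Set $U_i=|T_i\cap H|$ if $T_i$ is silent and $U_i=0$ otherwise, so that $|H\setminus D|\le\sum_iU_i$. A fixed block that meets $H$ is silent with probability at most $e^{-m\eta}\le u/(3r)$. Thus
$$\mathbf E[e^{U_i}]\le1+\frac u{3r}\big(1+p(e-1)\big)^{2k}\le1+\frac ur.$$
By independence and Markov's inequality, $\Pr[\sum_iU_i\ge6u]\le e^{u-6u}\le e^{-5\lambda}$. Outside this event, $\pi(|H|)\le\pi(|D|+6u)\le\pi(|D|)+6up$, as required. $\square$

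**Proposition 3.6 (Soundness).** *The CountingTest accepts an $(\ell,\eta)$-rich function with probability at most $e^{-3\lambda}$.*

*Proof.* Fix $k+\ell$ coordinates of variation at least $\eta$, and let $H$ be the set of parts they meet. Except with probability $e^{-5\lambda}$, we have $\theta+\ell/2\le|H|\le2k$. Fix a partition for which this holds. By (1), $\pi(|H|)\ge\pi(\theta)+\gamma$.

We claim that, except with probability $2e^{-5\lambda}$, either Step 2 rejects or
$$d_0\le b_0/16\qquad\text{and}\qquad P_0\ge\pi(|H|)-b_1.\tag{4}$$
If $u=k$, then $d_0=P_0=0$ and $b_1=2$, so (4) holds. If $u<k$ and $\phi<1/2$, then Step 2 rejects except with probability $e^{-5\lambda}$. In the remaining case Lemma 3.5 gives (4), because $b_0/16=b_1=2u/k$.

Assume (4). For $j\ge1$, (2) and (3) give
$$P_j\ge\pi(|H|)-e^{-jM\eta}\ge\pi(|H|)-\Big(\frac u{16k}\Big)^j\ge\pi(|H|)-b_{j+1}.$$
So $P_{j-1}+b_j\ge\pi(|H|)$ for every $j\ge1$.

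This inequality shows that the caps are harmless. If $j\ge1$ is the first index with $d_j>b_j$, then $\Phi\ge P_{j-1}+b_j\ge\pi(|H|)$. If there is no such index, then $\Phi=\lim_jP_j\ge\pi(|H|)$.

In both cases $\Phi\ge\pi(\theta)+\gamma$. By Lemma 3.3, Step 4 rejects except with probability $4e^{-5\lambda}$. The total error is at most $7e^{-5\lambda}\le e^{-3\lambda}$. $\square$

To count the queries, note that $g=O(\log(2k/u))$, $m=O(g/\eta)$ and $M=O(\log^2(2k/u)/\eta)$. Step 2 makes no queries if $u=k$, and $O(k\log^2(2k/u)/\eta)$ otherwise. Step 3 makes at most
$$\sum_{j\ge0}2(j+1)M\cdot\frac{2(5\lambda+j)}{4^jt_0^2}=O\Big(\frac{M\lambda uk}{\ell^2}\Big).$$
The query complexity of the CountingTest is therefore
$$O\Big(\frac{\lambda k^2}{\ell^2\eta}\Big)\ \text{ if }\ell^2\ge k\lambda,\qquad O\Big(\frac k\eta\log^2\frac{2k\lambda}{\ell^2}\Big)\ \text{ if }\ell^2<k\lambda.\tag{5}$$

### 3.3 The Junta Test

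Call $\ell\in[k]$ a *scale* if it is a power of two. Let $f^*$ be the random function obtained by drawing a partition into $4k$ parts and regarding each part $I$ as a single coordinate with alphabet $\prod_{i\in I}X_i$. A query to $f^*$ is a query to $f$. If $f$ is a $k$-junta, so is $f^*$.

The next lemma is a variant of [2, Lemma 3.9] that allows arbitrary thresholds. Its proof uses the unique variation of Fischer et al. [9].

**Lemma 3.7.** *Let $\eta_\ell>0$ be numbers, indexed by the scales, with $\sum_\ell\ell\eta_\ell\le\epsilon/400$. Every $\epsilon$-far function $f$ has one of the following properties:*

- *(i) $f$ is $(\ell,\eta_\ell)$-rich for some scale $\ell$;*
- *(ii) $f^*$ is $(k,\epsilon/(16k))$-rich with probability at least $1-e^{-3k}$.*

*Proof.* Suppose (i) fails, and number the coordinates in order of decreasing variation. For each scale $\ell$, every coordinate $i\ge k+\ell$ has variation below $\eta_\ell$. Let $\ell^*>k/2$ be the largest scale, and let $S=\{i\in[n]:i\ge k+2\ell^*\}$.

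The variations of the coordinates outside $[k]\cup S$ sum to at most $\sum_\ell\ell\eta_\ell\le\epsilon/2$. Since $\mathrm{Vr}_f([n]\setminus[k])\ge\epsilon$, subadditivity gives $\mathrm{Vr}_f(S)\ge\epsilon/2$. Each coordinate of $S$ has variation below $\eta_{\ell^*}\le\epsilon/(200k)$.

Give coordinate $i$ the weight $\mathrm{Vr}_f(S\cap[i])-\mathrm{Vr}_f(S\cap[i-1])$. The weights are non-negative, vanish outside $S$, and sum to $\mathrm{Vr}_f(S)$. By submodularity, the total weight of any set is at most its variation. In particular, each weight is at most $\epsilon/(200k)$.

If $f^*$ is not $(k,\epsilon/(16k))$-rich, then some $2k$ parts each have variation below $\epsilon/(16k)$, and so have total weight below $\epsilon/8$. For a fixed set of $2k$ parts, the total weight is a sum of independent variables in $[0,\epsilon/(200k)]$, and its mean is at least $\epsilon/4$. By Chernoff's bound, it is below $\epsilon/8$ with probability at most $e^{-50k/8}$. A union bound gives $2^{4k}e^{-50k/8}\le e^{-3k}$. $\square$

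The cost of the tests peaks near $\ell=\sqrt{k\lambda}$ and decays geometrically on both sides. We can therefore give a constant share of $\epsilon$ to the scales near the peak and smaller shares to the others. This leads to the algorithm in Fig. 3.

> **JuntaTest**$(f,k,\epsilon,\delta)$
>
> *Parameters:* $\lambda=\min\{k+1,\lfloor\ln(1/\delta)\rfloor\}$, $\mu=\min\{\lambda,\lceil k/\log^6(2k)\rceil\}$, $\ell_0=\sqrt{k\lambda}$, and for each scale $\ell$,
> $$\Delta_\ell=\big\lfloor|\log(\ell/\ell_0)|\big\rfloor,\qquad\eta_\ell=\frac\epsilon{2000\,\ell}\Big(\frac1{(\Delta_\ell+1)^2}+\frac1{\log(2k)}\Big).$$
>
> *Subroutine* ScaleTest$(f,\ell,\eta,\nu)$: If $\ell<\lambda$, run CoverTest$(f,k,\ell,\eta)$ independently $\lceil\mu/\ell\rceil$ times, and reject if any run rejects. If $\ell\ge\lambda$, return the majority verdict of $2\nu-1$ independent runs of CountingTest$(f,k,\ell,\eta,\lambda)$.
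>
> 1. For each scale $\ell$, run ScaleTest$(f,\ell,\eta_\ell,\Delta_\ell+4)$.
> 2. Draw $f^*$ and run ScaleTest$(f^*,k,\epsilon/(16k),4)$.
> 3. **Reject** if any call to ScaleTest rejects. Otherwise **accept**.

**Fig. 3.** The junta test.

**Theorem 1.1 (restated).** *There is a non-adaptive $(\epsilon,\delta)$-tester with $O(k^{3/2}\sqrt\Lambda/\epsilon)$ queries. If $\ln(1/\delta)\le k/\log^6(2k)$, both of its error probabilities are at most $\delta$.*

*Proof.* The JuntaTest is non-adaptive because its components are. Note that $1\le\mu\le\min\{\lambda,k\}$ and $\lambda\le2\Lambda$. There are at most $\log(2k)$ scales, and each value of $\Delta_\ell$ occurs at most twice. Hence
$$\sum_\ell\ell\eta_\ell\le\frac{\epsilon}{2000}\Big(2\sum_{j\ge1}j^{-2}+1\Big)\le\frac\epsilon{400},$$
so Lemma 3.7 applies. On a $k$-junta or an $(\ell,\eta)$-rich function, the majority of $2\nu-1$ runs of the CountingTest is wrong with probability at most $4^\nu e^{-3\lambda\nu}\le e^{-\lambda\nu}$.

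Let $f$ be a $k$-junta. If $\lambda=k+1$, only the CoverTest is used, and $f$ is always accepted. Otherwise $\lambda=\lfloor\ln(1/\delta)\rfloor$, and $f$ is rejected with probability at most
$$e^{-4\lambda}+2\sum_{j\ge0}e^{-\lambda(j+4)}\le5e^{-4\lambda}\le e^{-2\lambda}\le\delta.$$

Let $f$ be $\epsilon$-far. By Lemma 3.7, except with probability $e^{-3k}$, some call to ScaleTest receives a function that is rich for the parameters of that call. That call accepts with probability at most $e^{-3\mu}$, by Proposition 3.2 or by the majority bound. So $f$ is accepted with probability at most $2e^{-3\mu}\le e^{-2\mu}<1/3$. If $\ln(1/\delta)\le k/\log^6(2k)$, then $\mu=\lfloor\ln(1/\delta)\rfloor$ and $e^{-2\mu}\le\delta$.

It remains to count the queries. By (5), one run of the CountingTest at scale $\ell$ makes
$$O\Big(\frac{k\ell_0}{\ell\eta_\ell}\cdot2^{-\Delta_\ell}(\Delta_\ell+1)^2\Big)$$
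queries. The same bound holds for one run of the CoverTest, because $\ell<\lambda$ implies $\ell<\ell_0$ and $k/\ell\le(\ell_0/\ell)^2$. Now $1/(\ell\eta_\ell)\le2000(\Delta_\ell+1)^2/\epsilon$. So in Step 1, all runs of the CountingTest and the first run of the CoverTest at each scale together cost
$$O\Big(\frac{k\ell_0}\epsilon\sum_{j\ge0}2^{-j}(j+1)^5\Big)=O(k\ell_0/\epsilon).$$

At scale $\ell$ there are at most $\mu/\ell$ further runs of the CoverTest, each with $O(k\log(2k)/\eta_\ell)$ queries. Since $1/(\ell\eta_\ell)\le2000\log(2k)/\epsilon$, their cost over all scales is $O(k\mu\log^3(2k)/\epsilon)$. This is $O(k\ell_0/\epsilon)$, because $\sqrt\mu\le\sqrt\lambda$ and $\sqrt\mu\,\log^3(2k)=O(\sqrt k)$.

Finally, Step 2 makes $O(k\lambda/\epsilon)=O(k\ell_0/\epsilon)$ queries, whichever test it uses. The total is $O(k\ell_0/\epsilon)=O(k^{3/2}\sqrt\Lambda/\epsilon)$. $\square$

## 4 The Lower Bound

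We now prove Theorem 1.2. Adding irrelevant coordinates does not change the distance to the $k$-juntas, since an approximating junta can have those coordinates fixed to their best values. So we may assume $n=2k$. Throughout this section $k$ is sufficiently large, $2^{-0.9k}\le\epsilon\le1/5$, and $\mathcal A$ is a non-adaptive $(\epsilon,\delta)$-tester whose random query set $Q$ has at most $q$ elements.

The hard functions read an *address* $x_A$ from a hidden set $A$ of coordinates. The tester will learn about another coordinate only by varying it while the address stays fixed.

**Definition 4.1.** *Let $A\subseteq[n]$, $w\in\{0,1\}^A$ and $i\in\bar A$. The pair $(w,i)$ is exposed if $Q$ contains strings $x,y$ with $x_A=y_A=w$ and $x_i\ne y_i$.*

**Lemma 4.2.** *There is an integer $a\in[0.92k,0.96k]$ such that, for a uniformly random set $A$ of size $a$ chosen independently of $Q$, the expected number of exposed pairs is at most $100q$.*

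*Proof.* Let $N(A)=|\{x_A:x\in Q\}|$. When $i$ is added to $A$, a pattern $w$ splits into two patterns exactly if $(w,i)$ is exposed. The number of exposed pairs is thus $\sum_{i\in\bar A}\big(N(A\cup\{i\})-N(A)\big)$.

Let $N_a$ be the mean of $N(A)$ over $Q$ and over sets $A$ of size $a$. The expected number of exposed pairs is then $(2k-a)(N_{a+1}-N_a)$. The differences $N_{a+1}-N_a$ are non-negative and sum to at most $q$. The given interval contains at least $k/50$ integers, so one of them has $N_{a+1}-N_a\le50q/k$. $\square$

Fix this value of $a$, and set
$$L=\max\{5,\Lambda/10^5\},\qquad\ell=\lceil\sqrt{kL}\rceil,\qquad\eta=10\epsilon/\ell,$$
$$\rho_{yes}=\frac{k-a-\ell}{2k-a},\qquad\rho_{no}=\frac{k-a+2\ell}{2k-a}.$$
Since $\ell\le k/100$, both $\rho_{yes}$ and $\rho_{no}$ lie in $[0.02,0.1]$.

To draw a function from $\mathcal D_{yes}$, choose a uniformly random set $A$ of size $a$. Then choose, independently:

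- a set $R\subseteq\bar A$ containing each coordinate independently with probability $\rho_{yes}$;
- a uniform bit $c_w$ for each $w\in\{0,1\}^A$;
- a bit $z_{w,i}$, equal to 1 with probability $\eta$, for each $w\in\{0,1\}^A$ and $i\in\bar A$.

The function is
$$f(x)=c_{x_A}\oplus\bigoplus_{i\in R}z_{x_A,i}\,x_i.$$
The distribution $\mathcal D_{no}$ is defined in the same way with $\rho_{no}$ in place of $\rho_{yes}$.

**Lemma 4.3.** *A function from $\mathcal D_{yes}$ is a $k$-junta with probability at least $1-e^{-L}$. A function from $\mathcal D_{no}$ is $\epsilon$-far with probability at least $0.99$.*

*Proof.* By Hoeffding's bound, $|R|$ deviates from its mean by $\ell$ or more in a given direction with probability at most $e^{-\ell^2/k}\le e^{-L}$. This proves the first claim. It also shows that under $\mathcal D_{no}$ we have $a+|R|\ge k+\ell$, except with probability $e^{-5}<0.007$. Fix such $A$ and $R$, and consider two events.

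- (a) For each $i\in A$, flipping $x_i$ changes $f(x)$ on at least $2/5$ of the inputs.
- (b) For each $W\subseteq R$ of size $\ell$, at least a $2\epsilon$ fraction of the addresses $w$ have $z_{w,i}=1$ for some $i\in W$.

For (a), group the addresses into $2^{a-1}$ pairs that differ only in coordinate $i$. The fractions of inputs on which the flip changes $f$ are independent across the pairs, and each has mean $1/2$ because of the bits $c_w$. By Hoeffding's bound, (a) fails with probability at most $k\exp(-2^a/100)$.

For (b), fix $W$. Each address qualifies independently with probability at least $1-e^{-10\epsilon}\ge4\epsilon$. By Chernoff's bound and a union bound over $W$, (b) fails with probability at most $4^k\exp(-\epsilon2^a/2)$. Both failure probabilities tend to 0, because $\epsilon2^a\ge2^{0.02k}$.

Assume (a) and (b), and let $h$ depend only on a set $J$ of at most $k$ coordinates. If $J$ misses some $i\in A$, then $h$ is wrong at one end of each edge in direction $i$ along which $f$ changes. By (a), its distance from $f$ is at least $1/5\ge\epsilon$.

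Otherwise $A\subseteq J$, so $J$ misses a set $W\subseteq R$ of size $\ell$. At each address counted in (b), flipping some $i\in W$ always changes $f$ and never changes $h$. So $h$ is wrong on half the inputs with that address, and its distance from $f$ is at least $\epsilon$. $\square$

Next we bound how differently the tester can behave on the two distributions.

**Lemma 4.4.** *Let $\alpha$ and $\beta$ be the probabilities that $\mathcal A$ rejects a function from $\mathcal D_{yes}$ and from $\mathcal D_{no}$, respectively. Then $\mathrm{kl}(\beta,\alpha)=O(\epsilon q\ell/k^2)$.*

*Proof.* Let $\omega$ denote the random choices of $\mathcal A$. Let $Z$ be the set of $i\in\bar A$ for which some exposed pair $(w,i)$ has $z_{w,i}=1$. This set is determined by $(\omega,A,z)$, and it does not depend on $R$. The exposed pairs are determined by $(\omega,A)$ alone, so Lemma 4.2 gives $\mathbf E|Z|\le100\eta q$.

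Condition on $\omega,A,z$ and $R$. For each address $w$, the bit $\bigoplus_{i\in R\setminus Z}z_{w,i}x_i$ is the same for all queries $x$ with $x_A=w$. Adding these constants to the $c_w$ leaves them independent and uniform. Thus the conditional probability of rejection is a function of $(\omega,A,z,R\cap Z)$, and it is the same function for both distributions.

The triple $(\omega,A,z)$ has the same law in both cases. Given the triple, $R\cap Z$ is described by $|Z|$ independent bits of bias $\rho_{yes}$ or $\rho_{no}$. The data processing inequality and the chain rule for relative entropy give
$$\mathrm{kl}(\beta,\alpha)\le\mathbf E|Z|\cdot\mathrm{kl}(\rho_{no},\rho_{yes})\le100\eta q\cdot\frac{(\rho_{no}-\rho_{yes})^2}{\rho_{yes}(1-\rho_{yes})}=O\Big(\frac{\eta q\ell^2}{k^2}\Big).$$
Substituting $\eta=10\epsilon/\ell$ completes the proof. $\square$

**Theorem 1.2 (restated).** *For sufficiently large $k$, $n\ge2k$ and $2^{-0.9k}\le\epsilon\le1/5$, every non-adaptive $(\epsilon,\delta)$-tester makes $\Omega(k^{3/2}\sqrt\Lambda/\epsilon)$ queries.*

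*Proof.* By Lemma 4.3, $\beta\ge\frac23\cdot0.99=0.66$ and $\alpha\le\delta+e^{-L}$. In particular $\alpha\le0.35$, so Pinsker's inequality gives $\mathrm{kl}(\beta,\alpha)\ge2(0.31)^2$. Since $\delta\le e^{-\Lambda}$, we also have $\alpha\le2e^{-\Lambda/10^5}$, and hence
$$\mathrm{kl}(\beta,\alpha)\ge\beta\ln(1/\alpha)-\ln2\ge0.66\,\Lambda/10^5-2\ln2.$$
Together, the two bounds show that $\mathrm{kl}(\beta,\alpha)=\Omega(\Lambda)$. By Lemma 4.4 and $\ell=O(\sqrt{k\Lambda})$,
$$q=\Omega\Big(\frac{\Lambda k^2}{\epsilon\ell}\Big)=\Omega\Big(\frac{k^{3/2}\sqrt\Lambda}\epsilon\Big).\qquad\square$$

## 5 Conclusion

The non-adaptive query complexity of testing juntas grows from $\Theta(k^{3/2}/\epsilon)$ to $\Theta(k^2/\epsilon)$ as the probability of rejecting a junta falls from $1/3$ to $e^{-k}$, and it stays there down to probability zero. The upper bound holds for all finite product domains and finite ranges. We have not tried to optimize the constants. Three questions remain.

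**Open Problem 5.1.** *What is the non-adaptive query complexity when $\epsilon$ is close to $2^{-k}$?*

Theorem 1.2 does not cover this range. For adaptive testers, Bshouty and Haddad [5] showed that $O(k2^k+1/\epsilon)$ queries suffice.

**Open Problem 5.2.** *Do $O(k^2/\epsilon)$ non-adaptive queries suffice to make both error probabilities at most $e^{-k}$?*

Our theorems give the optimal bound for error $\delta$ on both sides when $\ln(1/\delta)\le k/\log^6(2k)$. Beyond that point, the repeated runs of the CoverTest dominate our bound on the cost.

**Open Problem 5.3.** *Is there a polynomial-time, one-sided, non-adaptive tester with $O(k^2/\epsilon)$ queries?*

For $\delta=1/3$ the JuntaTest never calls the CoverTest, and on Boolean inputs it runs in time polynomial in $n$, $k$ and $1/\epsilon$. For $\delta=0$ it has to solve a hitting set problem.
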